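# Deterministic, Envy-Free, and $O(1/n^2)$-Strategyproof Cake Cutting with Piecewise Constant Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon and Larson (2017) asked for the smallest $\epsilon$ such that a deterministic cake cutting mechanism for $n$ agents can be proportional and $\epsilon$-strategyproof. Their bounds tend to $1$ as $n$ grows, and later work on Nash welfare gives $1/2$. We show that for direct-revelation mechanisms and piecewise constant valuations the answer is $O(1/n^2)$. For every $n\ge 50$ we construct a deterministic, envy-free mechanism that allocates the whole cake and in which no agent can gain more than $(n-9)^{-2}+2^{-n/4}$ by misreporting. At every profile, all agents but one can gain at most $2^{-n/4}$.

The mechanism is wasteful, as any mechanism with these guarantees must be. It is also close to equal division: no agent receives more than a $1/(n-9)$ fraction of any level set of another agent's valuation. Among deterministic proportional mechanisms with this last property we prove a lower bound of $(1-o(1))/n^2$, which matches the leading constant. We do not prove a lower bound for unrestricted mechanisms.

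## 1 Introduction

Suppose that $n$ agents have to share a divisible resource, and that they disagree about which parts of it are valuable. If the resource comes as a fixed list of homogeneous goods, we can give everyone a $1/n$ fraction of each good. Nobody is envious, and nobody gains by lying. In cake cutting the resource is the interval $[0,1]$ and there is no such list. A mechanism has to hand out particular intervals, and an agent may secretly care about exactly the intervals that some false report would bring her.

Randomization removes this difficulty (Mossel and Tamuz, 2010; Chen et al., 2013). Without it, strategyproofness and proportionality are incompatible for two agents (Bu et al., 2023). It is therefore natural to ask how small the gain from lying can be made. Menon and Larson (2017) posed this question for deterministic proportional mechanisms. With the whole cake worth $1$ to each agent, they bounded the gain by $1/4$ for two agents and by $1-\Theta(1/n)$ in general. They also showed that a non-wasteful mechanism must allow a gain of at least $1/(3n)$.

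In this paper we show that the gain can be made a vanishing fraction of the proportional share, and we identify a class of mechanisms in which our bound is the best possible. All results concern deterministic direct-revelation mechanisms and piecewise constant valuations, with no restriction on the number or position of the breakpoints.

a) In Section 3 we observe that non-wastefulness is expensive when combined with envy-freeness.

1. *For every $n\ge2$, no non-wasteful and envy-free mechanism is $\epsilon$-strategyproof with $\epsilon<1/6$.*

b) In Section 4 we allow waste and prove our main result.

2. *For every $n\ge50$, there is an envy-free mechanism that allocates the whole cake and is $\big((n-9)^{-2}+2^{-n/4}\big)$-strategyproof. At every profile, at most one agent can gain more than $2^{-n/4}$. No agent can multiply her utility by more than $1+2/n$.*

c) In Section 5 we consider *$\beta$-even* mechanisms, which never give an agent more than a $\beta$ fraction of a level set of another agent's valuation. Our mechanism is $\frac1{n-9}$-even.

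3. *If a proportional, $\beta$-even mechanism is $\epsilon$-strategyproof and $\beta\le 1/n+o(n^{-3/2})$, then $\epsilon\ge(1-o(1))/n^2$. If only $\beta\le C/n$ for a constant $C<2$, then $\epsilon=\Omega(1/n^3)$.*

### 1.1 Related Work

Earlier work can be divided according to whether it asks for exact or approximate strategyproofness.

For exact strategyproofness, Chen et al. (2013) gave a deterministic envy-free mechanism for piecewise uniform valuations. For piecewise constant valuations, Aziz and Ye (2014), Menon and Larson (2017), and Bei et al. (2017) proved impossibility results under extra requirements such as non-wastefulness or contiguity. Bu et al. (2023) removed these requirements for two agents. In the Robertson-Webb query model, Brânzei and Miltersen (2015) showed that a deterministic strategyproof protocol leaves some agent with nothing.

For approximate strategyproofness, the closest papers are those of Menon and Larson (2017), described above, and Bei et al. (2023). The latter show that the maximum Nash welfare mechanism, which is envy-free, has *incentive ratio* $2$: a lie at most doubles an agent's utility. This gives $\epsilon=1/2$, and their examples show that for this mechanism the ratio tends to $2$ and the gain to $1/2$ as $n$ grows. They also obtain ratio $4/3$ for two agents. To our knowledge, $2$ and $1/2$ are the best published bounds for general $n$. Kyropoulou et al. (2018) show that classical procedures such as last diminisher allow a gain of $1-1/n$.

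Incentives are known to improve in large markets under further assumptions. Bei et al. (2017) replicate a fixed economy, and Azevedo and Budish (2019) draw the opponents' reports independently from a fixed finite set. Our bounds hold at every profile.

Two ideas in our construction have relatives in auction theory. We rank the reports so that an agent who is not ranked first can be served using information from the others, which is in the spirit of the hat-guessing derandomizations of Aggarwal et al. (2005). We also use a sequence of shrinking corrections indexed by the order statistics of the other reports, as in the VCG redistribution mechanisms of Guo and Conitzer (2009) and Moulin (2009). Our lower bound repeats a step found in the impossibility proofs above, namely raising an agent's value on a piece that she is able to obtain.

## 2 Preliminaries

The cake is $[0,1]$. A *piece* is a finite union of intervals, and $|A|$ denotes its length. Finite sets of points are ignored throughout. The *valuation* of agent $i$ is a non-negative step function $v_i$ with $\int_0^1v_i=1$, and her value for a piece $A$ is $V_i(A)=\int_Av_i$. For a step function $x$ we also write $V_i(x)=\int_0^1v_ix$. The *level sets* of $v_i$ are the sets $\{t:v_i(t)=c\}$ for $c\ge0$.

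### 2.1 Properties of mechanisms

A mechanism $\mathcal M$ maps each profile $(v_1,\dots,v_n)$ of reports to disjoint pieces $A_1,\dots,A_n$. We call it

- *complete* if the pieces always cover the cake;
- *proportional* if always $V_i(A_i)\ge1/n$;
- *envy-free* if always $V_i(A_i)\ge V_i(A_j)$;
- *non-wasteful* if every part of the cake that some agent values positively goes to such an agent.

A complete envy-free mechanism is proportional. Our lower bounds do not assume completeness.

**Definition 1 ($\epsilon$-strategyproofness).** The *gain* of agent $i$ at a profile is
$$\sup_{v_i'}V_i(\mathcal M_i(v_i',v_{-i}))-V_i(\mathcal M_i(v_i,v_{-i})).$$
A mechanism is *$\epsilon$-strategyproof* if every gain is at most $\epsilon$.

**Definition 2 ($\beta$-evenness).** A mechanism is *$\beta$-even* if, at every profile, $|A_i\cap L|\le\beta|L|$ for all $i\ne j$ and every level set $L$ of $v_j$.

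For example, cutting the cake at all reported breakpoints and splitting each resulting interval equally is $\frac1n$-even. Thus $\beta$ measures how far a mechanism departs from equal division.

### 2.2 Averaging over partitions

A *partition* divides the cake into finitely many intervals, called *cells*. A function is *$P$-constant* if it is constant on each cell of the partition $P$. We write $x^P$ for the function obtained by replacing $x$ with its average on each cell. We use the following facts without comment.

- Averaging is linear and preserves constant upper and lower bounds.
- If $P$ refines $Q$, then $(x^P)^Q=x^Q$.
- If $v$ is $P$-constant, then $\int vx=\int vx^P$.

## 3 Non-wasteful mechanisms

We start from the following result of Menon and Larson (2017, Corollary 3 in the arXiv version), which allows cake that nobody values to be discarded: *for $n\ge2$ agents with piecewise constant valuations, a deterministic, non-wasteful, proportional, and $\epsilon$-strategyproof mechanism has $\epsilon\ge1/(3n)$.* A gain of $o(1/n)$ therefore requires waste. If we ask for envy-freeness, so does a gain of $o(1)$.

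**Proposition 1.** *For every $n\ge2$, a deterministic, non-wasteful, envy-free, and $\epsilon$-strategyproof mechanism for piecewise constant valuations has $\epsilon\ge1/6$.*

*Proof.* Let agents $3,\dots,n$ report the uniform valuation on $[1/2,1]$, and restrict agents 1 and 2 to valuations supported on $[0,1/2]$. Non-wastefulness gives $V_i(A_1)+V_i(A_2)=1$ for $i=1,2$. Envy-freeness then gives $V_i(A_i)\ge1/2$. The induced two-agent mechanism on $[0,1/2]$ is thus non-wasteful, proportional, and $\epsilon$-strategyproof, and the quoted result applies with $n=2$. ∎

## 4 Allowing waste

Without non-wastefulness, the gain can be made far smaller than either of these bounds.

**Theorem 2.** *For every $n\ge50$ there is a deterministic mechanism for $n$ agents with piecewise constant valuations that is complete, envy-free, and $\frac1{n-9}$-even. At every profile, each agent's gain is at most*
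$$\frac1{(n-9)^2}+2^{-n/4},$$
*and all agents but at most one have gain at most $2^{-n/4}$.*

We first describe the idea informally. Suppose that we split every cell of a grid equally, and that we choose the grid fine enough to resolve every report. An agent whose valuation is resolved by the grid hardly cares which part of each cell she gets. So only the agent with the finest valuation has much to gain, by hiding her fine structure.

We could offer her outright the best $1/n$ fraction of each cell of the second finest grid. But the others would then receive a $1/(n-1)$ fraction of what she leaves, and she might prefer to pose as one of them. We must therefore let her vary her shares of these cells a little. This disturbs the other agents' shares, which creates new options that must be offered to the agents with the next finest valuations, and so on. The disturbance on the $r$-th finest grid is caused by about $r$ agents and is spread over at least $4n/5$ others. Hence the disturbances shrink quickly, and we can stop after about $n/5$ grids.

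### 4.1 The mechanism

Let $q=\lfloor n/5\rfloor\ge10$, and set
$$\beta=\frac1{n-9},\qquad \kappa=\beta(1-\beta),\qquad d_2=\frac1n,\qquad d_{r+1}=\frac{r+1}{2q}\,d_r\quad(2\le r<q),\qquad \eta=\frac{nd_q}2.$$
These numbers satisfy
$$d_{r+1}\le \frac{d_r}2,\qquad \frac1n+d_3\le\kappa\le\beta\le\frac2n,\qquad 2\eta\le2^{-n/4}.\tag{1}$$
Only two of these inequalities need a calculation.

- Since $q\ge(n-4)/5$, we have $\frac1n+d_3\le\frac{2n+7}{2n(n-4)}$. This is at most $\kappa=\frac{n-10}{(n-9)^2}$ because $n^2+44n-567\ge0$.
- We have $\eta=q^2\,q!/(2q)^q$. At $q=10$ this gives $2\eta<7.1\cdot10^{-5}<2^{-54/4}$. Increasing $q$ by one multiplies $\eta$ by $\frac12(1+1/q)^{2-q}\le 1/3.6<2^{-5/4}$. Hence $2\eta\le2^{-(5q+4)/4}\le2^{-n/4}$.

**Ranks and partitions.** Let $D_\ell$ be the partition into $2^\ell$ equal cells. The *resolution* of a valuation $v$ is the least $\ell\ge0$ with $\int|v-v^{D_\ell}|\le\eta$. It exists because $v$ is bounded and differs from $v^{D_\ell}$ only on cells that contain a breakpoint.

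Rank the agents by decreasing resolution of their reports, breaking ties in a fixed order. *Within a run of the mechanism, we number the agents by rank.* For $1\le r\le q$, let $P_r$ be obtained from $D_\ell$, where $\ell$ is the resolution of agent $r$, by also cutting at all breakpoints of agents $r,\dots,n$. Then $P_r$ refines $P_{r+1}$, and $v_k$ is $P_r$-constant whenever $k\ge r$.

**Shares.** A *share* is a step function $x:[0,1]\to[0,1]$. We read $x(t)$ as the fraction of the cake received near $t$. For $c\in\{\kappa,\beta\}$, let $X(P,c)$ be the set of shares satisfying
$$x^{P_2}\le c,\qquad \Big|x^{P_r}-\frac1n\Big|\le d_r\quad(3\le r<q),\qquad x^{P_q}=\frac1n.\tag{2}$$

> **Algorithm 1.**
>
> 1. Compute the ranks and the partitions $P_1,\dots,P_q$. Let $X=X(P,\kappa)$.
> 2. For $2\le k<q$, let $x_k$ be a $P_k$-constant maximizer of $V_k$ over $X$.
> 3. Let $Y=\{y\in X(P,\beta):V_2(y)\le V_2(x_2)\}$. Let $y_1$ be a $P_1$-constant maximizer of $V_1$ over $Y$, and let $x_1=y_1^{P_2}$.
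> 4. For $k\ge q$, let $x_k=x_*$, where $x_*=\big(1-\sum_{j<q}x_j\big)/(n-q+1)$.
> 5. Let $h=(1-y_1)/(1-x_1)$. For $k\ge2$, let $y_k=x_kh$.
> 6. Cut each cell of $P_1$ from left to right in the proportions $y_1,\dots,y_n$, and give the $k$-th part to agent $k$.

The maximizers exist. The constant share $1/n$ lies in $X$, and $X\subseteq Y$. Averaging a share over $P_k$ preserves (2) and its value to agent $k$, and averaging over $P_1$ also preserves its value to agent 2. So Steps 2 and 3 are finite linear programs over non-empty polytopes. We take the lexicographically first optimal solution in each.

### 4.2 Fairness

We begin with the estimate that makes the disturbances shrink.

**Claim 1.** *We have $x_*^{P_q}=1/n$, and $|x_*^{P_r}-1/n|\le d_{r+1}/2$ for $2\le r<q$.*

*Proof.* By Step 4,
$$x_*-\frac1n=-\frac1{n-q+1}\sum_{j<q}\Big(x_j-\frac1n\Big).$$
The first assertion now follows from (2).

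Fix $2\le r<q$. For $j\le r$ we have $|x_j^{P_r}-1/n|\le d_r$. This is part of (2) if $r\ge3$, and it follows from $0\le x_j\le\beta\le2/n$ if $r=2$. For $r<j<q$ the share $x_j$ is $P_j$-constant, so $|x_j-1/n|\le d_j$ everywhere. These $d_j$ sum to at most $d_r$ by (1). Since $n-q+1\ge4q$, we get
$$\Big|x_*^{P_r}-\frac1n\Big|\le\frac{(r+1)d_r}{4q}=\frac{d_{r+1}}2.\qquad∎$$

Every $x_k$ is $P_2$-constant. In particular Claim 1 gives $|x_*-1/n|\le d_3/2$ everywhere. Together with (1), this shows that
$$x_k\in X\quad\text{and}\quad0\le x_k\le\kappa\qquad\text{for all }k\ge2.\tag{3}$$
Also $0\le h\le1/(1-\beta)$ and $h^{P_2}=1$. Therefore
$$y_k^{P_2}=x_k\ \text{ for all }k,\qquad 0\le y_k\le\beta\ \text{ for }k\ge2.\tag{4}$$
Finally, $\sum_{k\ge2}y_k=(1-x_1)h=1-y_1$. So Step 6 is well defined and allocates the whole cake. The piece $A_k$ satisfies $\mathbf 1_{A_k}^{P_1}=y_k$, and hence $V_j(A_k)=V_j(y_k)$ for every reported valuation $v_j$.

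The factor $h$ moves the other agents out of the way of agent 1. Our next claim says that this never makes their shares more attractive to her.

**Claim 2.** *If $x\ge0$ is $P_2$-constant, then $V_1(xh)\le V_1(x)$.*

*Proof.* Let $I$ be a cell of $P_2$. Whether a share $y$ belongs to $Y$ depends only on $y^{P_2}$. So replacing $y_1$ by $x_1$ on $I$ gives another member of $Y$, and optimality yields $\int_Iv_1y_1\ge\int_Iv_1x_1$. Since $x_1$ is constant on $I$, this says that $\int_Iv_1h\le\int_Iv_1$. Multiply by the value of $x$ on $I$ and sum over the cells. ∎

**Proposition 3.** *Algorithm 1 is envy-free and $\beta$-even.*

*Proof.* Agent 1 envies no agent $k\ge2$, because $V_1(y_k)\le V_1(x_k)\le V_1(y_1)$ by Claim 2 and $x_k\in X\subseteq Y$.

An agent $j\ge2$ values $A_k$ at $V_j(x_k)$, by (4). If $j\ge q$, this equals $V_j(x_k^{P_q})=1/n$ for every $k$, so she envies nobody.

If $2\le j<q$, then $x_j$ is her best share in $X$, so by (3) she could envy only agent 1. For $j=2$ the definition of $Y$ rules this out. For $j\ge3$ we have $V_j(x_1)=V_j(x_1^{P_3})$. Moreover $x_1^{P_3}\in X$, since it is at most $1/n+d_3\le\kappa$ and inherits the other conditions in (2). So she does not envy agent 1 either.

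For evenness, every level set is a union of cells of $P_1$, and an agent $k\ge2$ gets a fraction $y_k\le\beta$ of each such cell. The level sets of $v_2,\dots,v_n$ are unions of cells of $P_2$, and agent 1 gets a fraction $x_1\le\beta$ of each of those. ∎

### 4.3 Incentives

Fix one agent, whom we call the *manipulator*, and fix the reports of the others. We will define a set $Y'$ of shares that does not depend on her report. Claim 3 shows that no report gets her much more than a share in $Y'$. Claim 4 shows that the truth is almost as good as every share in $Y'$.

The relative ranking of the other agents does not depend on the manipulator's report. For $2\le r\le q$, let $Q_r$ be the partition that $P_r$ would be if she had rank 1. That is, $Q_r$ is formed from the grid of the $(r-1)$-th of the other agents, the breakpoints of that agent, and the breakpoints of the other agents ranked after her. If the manipulator's report has rank $k$, then
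$$P_r=Q_r\ \text{ for }k<r\le q,\qquad P_{r-1}\text{ refines }Q_r\ \text{ for }2\le r\le q.\tag{5}$$
The first statement holds by definition, and it implies the second when $r>k$. When $r\le k$, the partition $P_{r-1}$ is $Q_r$ cut further at her reported breakpoints.

Let $W$ be the value function of the highest-ranked other agent. Define $X(Q,c)$ by (2) with $Q_r$ in place of $P_r$, and put
$$X'=X(Q,\kappa),\qquad Y'=\Big\{y\in X(Q,\beta):W(y)\le\sup_{x\in X'}W(x)\Big\}.$$
If the manipulator has rank 1, then $Y'=Y$.

**Claim 3.** *If the manipulator can obtain the piece $A$ by some report, then there is $z\in Y'$ with $z\ge(1-\eta)\mathbf 1_A$.*

*Proof.* Consider the run in which she obtains $A$, and let $k$ be her rank. If $k=1$, then $\mathbf 1_A^{P_2}=y_1^{P_2}$, so $z=\mathbf 1_A$ lies in $Y=Y'$.

Now let $k\ge2$ and $x=x_k$. In this run $W=V_1$. By (4), (5), and Claim 2,
$$\mathbf 1_A^{P_1}=xh\le\frac{x}{1-\beta},\qquad \mathbf 1_A^{Q_r}=x^{Q_r}\quad(3\le r\le q),\qquad W(\mathbf 1_A)\le W(x).\tag{6}$$

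**Case i): $2\le k<q$.** We check that $x\in X'$. We have $x\le\kappa$ by (3). The conditions with $r>k$, including $r=q$, hold because $Q_r=P_r$. The conditions with $3\le r\le k$ hold because $|x-1/n|\le d_k\le d_r$ everywhere. Since $P_1$ refines $Q_2$, (6) now shows that $z=\mathbf 1_A$ lies in $Y'$.

**Case ii): $k\ge q$.** Here $x=x_*$. Claim 1 and (5) give
$$\Big|x-\frac1n\Big|\le\frac{d_3}2,\qquad\Big|x^{Q_r}-\frac1n\Big|\le\frac{d_r}2\quad(3\le r\le q).$$
So $x$ can fail to lie in $X'$ only because $e=x^{Q_q}-1/n$ need not vanish. We correct this as follows. Note that $|e|\le d_q/2=\eta/n$, and set
$$p=\frac\eta n-(1-\eta)e,\qquad\tilde x=(1-\eta)x+p,\qquad z=(1-\eta)\mathbf 1_A+p.$$
The function $p$ is $Q_q$-constant and satisfies $0\le p\le\eta$. Hence $\tilde x$ and $z$ are shares, and $z\ge(1-\eta)\mathbf 1_A$.

We have $\tilde x-1/n=(1-\eta)(x-1/n-e)$. It follows that $\tilde x^{Q_q}=1/n$, that $|\tilde x^{Q_r}-1/n|\le d_r/2+d_q/2\le d_r$ for $3\le r<q$, and that $\tilde x\le1/n+d_3\le\kappa$. Thus $\tilde x\in X'$. Finally, (6) and $p\ge0$ give
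$$z^{P_1}\le\frac{\tilde x}{1-\beta}\le\beta,\qquad z^{Q_r}=\tilde x^{Q_r}\quad(3\le r\le q),\qquad W(z)\le W(\tilde x).$$
Therefore $z\in Y'$. ∎

**Claim 4.** *Let $v$ be the manipulator's true valuation and $V$ its value function. Suppose that reporting $v$ gives her rank $k$ and utility $U$. Then every $z\in Y'$ satisfies $V(z)\le U+\eta$ if $k\ne2$, and $V(z)\le U+\eta+\beta^2$ if $k=2$.*

*Proof.* All notation refers to the truthful run. If $k=1$, she receives her best share in $Y=Y'$, and we are done.

Let $k\ge2$, and put $s=\min\{k,q\}$ and $\bar z=z^{Q_s}$. Let $\ell$ be the resolution of $v$. The grid in $Q_s$ belongs to an agent ranked ahead of her, so $Q_s$ refines $D_\ell$. Hence $\int v^{D_\ell}(z-\bar z)=0$. Since $|z-\bar z|\le1$,
$$V(z)-V(\bar z)=\int(v-v^{D_\ell})(z-\bar z)\le\eta.$$
It remains to compare $V(\bar z)$ with $U=V(x_k)$.

**Case i): $k\ge q$.** Then $\bar z=1/n$, and $V(\bar z)=1/n=U$.

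**Case ii): $3\le k<q$.** Then $|\bar z-1/n|\le d_k$ everywhere. So $\bar z\le\kappa$, and $\bar z$ satisfies the conditions in (2) with $r\le k$. It satisfies those with $r>k$ because $P_r=Q_r$. Hence $\bar z\in X$, and $V(\bar z)\le U$.

**Case iii): $k=2$.** Then $\bar z\le\beta$, and $\bar z$ satisfies the conditions in (2) with $r\ge3$, because $P_r=Q_r$. Let $\lambda=\beta^2/(\beta-1/n)$, which lies in $(0,1]$ since $\kappa\ge1/n$. The share $x=(1-\lambda)\bar z+\lambda/n$ satisfies the same conditions, and $x\le\beta-\beta^2=\kappa$. So $x\in X$. As $\bar z-x=\lambda(\bar z-1/n)\le\beta^2$, we get $V(\bar z)\le V(x)+\beta^2\le U+\beta^2$. ∎

*Proof of Theorem 2.* Completeness, envy-freeness, and evenness were shown in Section 4.2. Suppose that an agent with value function $V$ can obtain the piece $A$. By Claim 3, some $z\in Y'$ has $V(A)\le V(z)+\eta$. By Claim 4, her gain is at most $2\eta$, unless her truthful report has rank 2, in which case it is at most $2\eta+\beta^2$. Only one agent has rank 2 at a given profile, and $2\eta\le2^{-n/4}$ by (1). ∎

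For $n\ge50$ we have $n^2/(n-9)^2<1.5$ and $n^22^{-n/4}<0.5$. Since a truthful agent gets at least $1/n$, we also obtain a multiplicative guarantee.

**Corollary 4.** *For $n\ge50$ agents with piecewise constant valuations, Algorithm 1 is $\frac2{n^2}$-strategyproof and has incentive ratio at most $1+\frac2n$.*

## 5 Even mechanisms

The term $\beta^2$ arose at one place only. The agent of rank 2 must keep some room to move out of the way of agent 1, so her share is capped at $\kappa$ rather than $\beta$. We now show that no mechanism that is as even as ours can avoid this loss.

**Theorem 5.** *Let $n\ge2$ and $0\le\gamma<1$. Suppose that a deterministic mechanism for $n$ agents with piecewise constant valuations is proportional, $\frac{1+\gamma}n$-even, and $\epsilon$-strategyproof.*

*(a) If $\gamma=o(n^{-1/2})$ as $n\to\infty$, then $\epsilon\ge(1-o(1))/n^2$.*

*(b) For every $n\ge2$, we have $\epsilon\ge c_\gamma/n^3$, where $c_\gamma>0$ depends only on $\gamma$.*

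In the proof, agent 2 becomes interested in smaller and smaller sets. Each time she gives up only cake that agent 1 was going to take anyway, so she must keep almost the same length of useful cake. Eventually this length is too large a fraction of her set.

*Proof.* In this proof agents are numbered by name, and $\beta=(1+\gamma)/n<1$. Take $\delta>0$ and $0<\rho<1$ such that $\tau=1-(1+\delta)(1+\gamma)\rho$ is positive, and let $N=\lceil\rho n/\tau\rceil$. We will show that
$$\epsilon\,N\Big(1+\big(1+\tfrac1\delta\big)N(\rho+\beta)\Big)\ \ge\ \frac1n-\beta(1-\rho).\tag{7}$$

Fix the reports of agents $3,\dots,n$ arbitrarily. For a piece $R$ of positive length, let $u_R$ be the uniform valuation on $R$. Let $\mathcal K(R)$ be the family of pieces that agent 1 can obtain when agent 2 reports $u_R$. Put $a_k=1+\delta(1-k/N)$ for $0\le k\le N$, and fix $\sigma>0$.

**The sets.** Start with $R_0=[0,1]$. While $k<N$ and $|R_k|>1-\rho$, do the following. Let $f_k$ equal $a_j$ on $T_j$ for each $j<k$, and $a_{k+1}$ on $R_k$. Choose $S_k\in\mathcal K(R_k)$ such that
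$$\int_{S_k}f_k\ge\sup_{S\in\mathcal K(R_k)}\int_Sf_k-\sigma\qquad\text{and}\qquad\int_{S_k}f_k\ge\frac1n\int_0^1f_k.\tag{8}$$
By proportionality, the piece obtained by reporting $f_k/\int f_k$ satisfies the second condition. So the better of this piece and a near-maximizer satisfies both. Now set $T_k=S_k\cap R_k$ and $R_{k+1}=R_k\setminus T_k$.

Both $R_k$ and its complement are level sets of $u_{R_k}$. Evenness therefore gives $|T_k|\le\beta|R_k|$, so that $|R_{k+1}|>0$, and it gives $|S_k\setminus R_k|\le\beta\rho$. Since $a_{k+1}\le f_k\le(1+\delta)a_{k+1}$, the second condition in (8) implies
$$|T_k|\ge\frac1n-(1+\delta)\beta\rho=\frac\tau n.$$
Hence the construction stops at some $K$ with $1\le K\le N$ and $1-\rho-\beta\le|R_K|\le1-\rho$.

**The profiles.** Let $f$ equal $a_k$ on $T_k$ for each $k<K$, and $0$ on $R_K$. Its integral $Z$ satisfies $0<Z\le(1+\delta)(\rho+\beta)$. For $0\le k\le K$, let $F_k$ and $G_k$ be the pieces of agents 1 and 2 when they report $f/Z$ and $u_{R_k}$.

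Fix $k<K$. Agent 1 could obtain $S_k$ at this profile, so $\int_{F_k}f\ge\int_{S_k}f-\epsilon Z$. Also $F_k\in\mathcal K(R_k)$, so $\int_{F_k}f_k\le\int_{S_k}f_k+\sigma$ by (8). Subtracting,
$$\int_{F_k}(f-f_k)\ge\int_{S_k}(f-f_k)-\epsilon Z-\sigma.$$
The function $f-f_k$ is zero outside $R_k$, equals $\delta/N$ on $T_k$, and is at most zero on $R_{k+1}$. The piece $S_k$ contains $T_k$ and misses $R_{k+1}$. It follows that
$$\frac\delta N|F_k\cap T_k|\ge\frac\delta N|T_k|-\epsilon Z-\sigma.$$
Since $G_k$ is disjoint from $F_k$, we obtain
$$|G_k\cap T_k|\le\xi,\qquad\text{where }\ \xi=\frac N\delta\big(\epsilon(1+\delta)(\rho+\beta)+\sigma\big).$$

Now let $g_k=|G_k\cap R_k|$. If agent 2's valuation is $u_{R_{k+1}}$, she could report $u_{R_k}$ and obtain $G_k$. Therefore
$$g_{k+1}\ge|G_k\cap R_{k+1}|-\epsilon|R_{k+1}|\ge g_k-\xi-\epsilon.$$
Proportionality gives $g_0\ge1/n$. Evenness gives $g_K\le\beta(1-\rho)$, because $R_K$ is a level set of $f/Z$. So $N(\epsilon+\xi)\ge1/n-\beta(1-\rho)$, and letting $\sigma\to0$ proves (7).

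**The parameters.** For (a), take $\delta=1$ and $\rho=\big((\gamma+1/n)\,n^{-1/2}\big)^{1/2}$. Then $\gamma+1/n=o(\rho)$ and $\rho=o(n^{-1/2})$. Consequently $\tau\to1$, $N=(1+o(1))\rho n$, and $N(\rho+\beta)=o(1)$. The right side of (7) is $(1+o(1))\rho/n$. Hence $\epsilon\ge(1-o(1))/n^2$.

For (b), take $\rho=1/2$, and take $\delta>0$ depending only on $\gamma$ with $(1+\delta)(1+\gamma)<2$. The right side of (7) is $(1-\gamma)/(2n)$. The left side is at most $\epsilon n^2$ times a constant that depends only on $\gamma$. ∎

Our mechanism has $\gamma=9/(n-9)$, so Theorems 2 and 5 together give the following.

**Corollary 6.** *Let $\frac1{n-9}\le\beta\le\frac1n+o(n^{-3/2})$. The infimum of all $\epsilon$ for which there is a deterministic, proportional, $\beta$-even, and $\epsilon$-strategyproof mechanism for $n$ agents with piecewise constant valuations is $(1+o(1))/n^2$. The same holds if the mechanism must be complete and envy-free.*

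## 6 Discussion

For direct-revelation mechanisms and piecewise constant valuations, we have shown that the minimum $\epsilon$ in the question of Menon and Larson (2017) is at most $(1+o(1))/n^2$. Their lower bound of $1/(3n)$ thus depends essentially on non-wastefulness. For complete envy-free mechanisms the contrast is larger: the best possible gain is at least $1/6$ with non-wastefulness and $O(1/n^2)$ without it.

The main remaining question is whether the evenness assumption can be removed from Theorem 5. We used it to stop agent 1 from retreating into cake that agent 2 no longer wants, and to bound agent 2's final piece. Our results do not exclude an uneven mechanism with a smaller gain, or even an exactly strategyproof one for large $n$. Since all agents but one already have exponentially small gain in Algorithm 1, the interaction between the two highest-ranked agents is the natural place to look for an improvement.

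A second question concerns the number of cuts. Algorithm 1 solves finitely many linear programs, but the number of cells in $P_1$ can be exponential in $n$ and in the encoding length of the reports. It would be interesting to know whether a gain of $O(1/n^2)$ is possible with polynomially many cuts.

## References

G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. In *STOC*, 2005.

E. M. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 86(1), 2019.

H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. In *WINE*, 2014.

X. Bei, N. Chen, G. Huzhang, B. Tao, and J. Wu. Cake cutting: Envy and truth. In *IJCAI*, 2017.

X. Bei, B. Tao, J. Wu, and M. Yang. The incentive guarantees behind Nash welfare in divisible resources allocation. In *WINE*, 2023. Full version: arXiv:2308.08903.

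S. Brânzei and P. B. Miltersen. A dictatorship theorem for cake cutting. In *IJCAI*, 2015.

X. Bu, J. Song, and B. Tao. On existence of truthful fair cake cutting mechanisms. *Artificial Intelligence*, 319, 2023. arXiv:2104.07387.

Y. Chen, J. K. Lai, D. C. Parkes, and A. D. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior*, 77(1), 2013.

M. Guo and V. Conitzer. Worst-case optimal redistribution of VCG payments in multi-unit auctions. *Games and Economic Behavior*, 67(1), 2009.

M. Kyropoulou, J. Ortega, and E. Segal-Halevi. Fair cake-cutting in practice. arXiv:1810.08243, 2018.

V. Menon and K. Larson. Deterministic, strategyproof, and fair cake cutting. In *IJCAI*, pages 352–358, 2017. arXiv:1705.06306.

E. Mossel and O. Tamuz. Truthful fair division. In *SAGT*, 2010.

H. Moulin. Almost budget-balanced VCG mechanisms to assign multiple objects. *Journal of Economic Theory*, 144(1), 2009.
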